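# Drift in Hubs and Spokes Learning: Tight Rates and the Cost of Receiver-Driven Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs and Spokes Learning (HSL) was proposed as a more edge-efficient alternative to Epidemic Learning Local (ELL). Both methods preserve the average model only in expectation. We determine the size of this *drift* and its cost for SGD with a constant step size and one local step, under smoothness, bounded noise and bounded heterogeneity.

The published rate of HSL is tight whenever it is nontrivial. That of ELL is not: with $n$ spokes and $kn$ edges, its drift is at most $1/k^2$, where $O(1/k)$ was known. On the same budget, HSL has drift above $1/(2k)$ unless each hub polls more than half of the spokes. Outside that case, and for $k\ge3$, ELL has the lower small-step error floor on every strongly convex problem with continuous noise variance and nonzero noise or heterogeneity at the optimum.

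We also prove lower bounds for all averaging weights that depend only on upstream edges and move a constant fraction of the mass. Receiver-driven uploads force drift $\Omega(1/k)$ in sparse networks of any depth, and the graph of ELL forces $\Omega(1/k^2)$ for $n\ge4$ and $k\le n/2$. Finally, we let the spokes choose their hubs. With $n_h\le n$ hubs and the budget split equally among the three stages, the drift falls to $O(n_h^2/(k^3n^2))$. This is optimal among sparse networks with the same fan-out and download stage.

## 1. Introduction

Collaborative learning without a central server needs a way to decide who talks to whom. Independent random sampling is attractive because it requires no coordinator. In ELL (de Vos et al., 2023), every node sends its model to $k$ random peers. In HSL (Sharma et al., 2025), hubs poll random spokes, gossip with each other, and are then polled by the spokes.

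Sharma et al. compare these methods at equal numbers of edges. They find that HSL shrinks the disagreement between models faster, and they report better accuracy. We ask how far their guarantee can be improved, whether by a better analysis, better weights or a different sampling rule.

**Drift.** Independent sampling gives some models more total weight than others, so each round moves the average by a random amount. Disagreement is repaired by later mixing, but a displaced average is not. The drift therefore enters the leading term of the convergence rate.

Its size depends on who picks the edges. When receivers pick, a model is heard $k\pm\sqrt k$ times, and its total weight has variance about $1/k$. When senders pick, a model is heard exactly $k$ times. Only the receivers' normalizations fluctuate, and averaging $k$ of them leaves variance about $1/k^2$. The published analyses assign the order $1/k$ to both cases.

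Our contributions are as follows.

1. **Tight Convergence Rates:** For every exchangeable mixing scheme that contracts disagreement by a factor of at most $2/3$, we determine the worst-case rate of constant-step SGD up to absolute constants (Theorem 1). We also find its exact small-step error floor on strongly convex problems (Theorem 2).
2. **A Reversal at Equal Budgets:** We improve the drift bound of ELL by a factor $k$ and show that the bound for HSL cannot be improved (Theorem 3). If heterogeneity dominates noise and hubs poll at most half of the spokes, HSL asymptotically needs $\Omega(k)$ times as many rounds as ELL (Corollary 5).
3. **Lower Bounds for All Local Weights:** In sparse networks, no upstream reweighting and no number of extra hub tiers removes the cost of receiver-driven uploads. On the graph of ELL, our upper and lower bounds agree up to a factor $1+o(1)$ when $1\ll k\ll n$ (Theorem 4).
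4. **A Better Hub Network:** We reverse the sampling in the first stage of HSL and attach a count to each gossip message. For balanced budgets, this brings the drift down to the order of the HSL consensus bound $1/(b_{hs}b_{hh}b_{sh})$ without adding an edge.

## 2. Background and Related Work

There are $n=n_s\ge2$ spokes, which minimize $F=\frac1n\sum_i f^{(i)}$ from a common point $x_0$. The rows of $X_t$ are the models $x_t^{(i)}$, and $\bar x_t$ is their average. The rows of $G_t$ are unbiased stochastic gradients of $f^{(i)}$ at $x_t^{(i)}$, computed from independent fresh samples. One round is

$$X_{t+1/4}=X_t-\gamma G_t,\qquad X_{t+1}=W_tX_{t+1/4}.\tag{1}$$

The matrices $W_t$ are nonnegative, have unit row sums, and are i.i.d. and independent of the samples. We call their law a *mixing scheme*. The consensus distance is $\mathrm{CD}(X)=\frac1n\sum_i\|x^{(i)}-\bar x\|^2$.

With the constants of Section 4.1, the known bounds on the mean squared gradient have the form

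$$R(\beta,\delta)=\sqrt{\frac{L\Delta_0\big(\sigma^2+\delta(\sigma^2+\mathcal H^2)\big)}{nT}}+\sqrt[3]{\frac{\beta L^2\Delta_0^2(\sigma^2+\mathcal H^2)}{T^2}}+\frac{L\Delta_0}{T}.$$

**Average-Preserving Methods:** A server that hears every client attains $R(0,0)$. Doubly stochastic gossip also has no drift. Its dependence on the topology is studied by Koloskova et al. (2020), Vogels et al. (2023) and Takezawa et al. (2026).

**Epidemic Learning Local (ELL):** Each node independently sends its model to a uniform set of $k$ other nodes. It then averages its own model with those received. With $p=k/(n-1)$, put

$$\beta_{EL}(n,k)=\frac{1-(1-p)^n}{k}-\frac1{n-1}.$$

De Vos et al. (2023, Theorem 1b) prove the rate $O(R(\beta_{EL},\beta_{EL}))$. They suggest taking $k\approx\mathcal H^2/\sigma^2$ to offset heterogeneity.

**Hubs and Spokes Learning (HSL):** Each of $n_h\ge2$ hubs averages a uniform set of $b_{hs}$ spokes. The hubs perform one ELL step with out-degree $b_{hh}$. Each spoke then averages a uniform set of $b_{sh}$ hubs. All draws are independent, and a round uses $n_hb_{hs}+n_hb_{hh}+nb_{sh}$ edges. Sharma et al. (2025) give the rate $O(R(\beta_{HSL},\beta'))$, where

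$$\beta_{hs}=\frac{n-b_{hs}}{b_{hs}(n-1)},\qquad\beta_{hh}=\beta_{EL}(n_h,b_{hh}),\qquad\beta_{sh}=\frac{n_h-b_{sh}}{b_{sh}(n_h-1)},$$

$$\beta_{HSL}=\beta_{hs}\beta_{hh}\beta_{sh},\qquad\beta'=\tfrac12\Big[\beta_{HSL}+\tfrac n{n_h}\beta_{hs}(1+\beta_{hh})\Big].$$

These two theorems are the closest earlier results.

**Other Approaches:** Fagnani and Zampieri (2008) and Frasca and Hendrickx (2013) study the displacement of the average for given randomized consensus rules. Our lower bounds instead range over all local rules on a given random network. Push-sum (Kempe et al., 2003; Assran et al., 2019) and corrected row-stochastic methods (Liang, Chen, Luo and Yuan, 2025; Liang, Song and Yuan, 2025) carry extra state between rounds, so they fall outside (1).

**Origin of the Techniques:** The upper bound in Theorem 1 follows the descent analysis of de Vos et al. Its lower bound combines fast and slow quadratic coordinates, a device used by Woodworth et al. (2020), among others. The symmetry reduction in Lemma A.1 is standard in randomized consensus. Theorem 2 uses a stationary energy balance of the kind in Yaida (2019). The counts in our hub network come from push-sum. Theorem 4 uses a Cramér–Rao-style correlation argument, with test vectors built on the size bias behind the friendship paradox (Feld, 1991).

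## 3. Sender-Driven Hubs and Spokes Learning (S-HSL)

Fix an HSL configuration for which $a=n_hb_{hs}/n$ is an integer. After the local step, S-HSL mixes in three stages.

1. **Spoke-to-Hub Upload:** Each spoke sends $a$ copies of its model to independent uniform hubs, with repeats allowed. Each hub records the sum and the number of the copies it receives. The expected number is $b_{hs}$.
2. **Hub-to-Hub Gossip:** Each hub sends its sum and count to a uniform set of $b_{hh}$ other hubs. It adds what it receives to its own sum and count, and takes their ratio as its model. A hub with total count zero is *empty*.
3. **Hub-to-Spoke Download:** Each spoke averages the models of a uniform set of $b_{sh}$ hubs. It uses its own model in place of an empty hub.

Each stage has as many edges as in HSL, counted with multiplicity. The hubs keep nothing between rounds.

**Local Rules:** Our lower bounds cover a wider class. A *network* consists of the spokes, any number of hubs, and a finite sequence of stages, each a random collection of directed edges. Paths must use stages in strictly increasing order. The *cone* of spoke $i$ consists of all edges on paths that end at $i$.

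A *local rule* chooses row $i$ of $W$ as an arbitrary function of this cone and of a shared seed independent of the edges. The row must be a probability vector supported on $i$ and the spokes with a path to $i$. Nodes may thus forward identities, counts and any other record of incoming edges. They may not use outgoing edges that lie outside the cone. ELL, HSL and S-HSL are all local rules.

## 4. Theoretical Analysis

Let $J=\mathbf 1\mathbf 1^\top/n$, and let $\mathbf c=W^\top\mathbf 1$ be the vector of column sums. Define

$$\beta=\frac{\mathbb E\|(I-J)W\|_F^2}{n-1},\qquad\delta=\frac{\mathbb E\|\mathbf c-\mathbf 1\|^2}{n-1},\qquad s=1-\frac{\mathbb E\operatorname{tr}W}{n},\qquad\lambda=1-\frac{ns}{n-1}.$$

We call $\delta$ the *drift*. The number $s$ is the mean weight that a spoke gives to other spokes.

A scheme is *exchangeable* if relabeling the spokes does not change its law, as holds for ELL, HSL and S-HSL. For such a scheme, $\beta$ is exactly the expected consensus distance ratio, and mixing moves the average by $\frac\delta n\mathrm{CD}(X)$ in mean square (Lemma A.1).

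### 4.1 Convergence of Exchangeable Schemes

We use the assumptions of the HSL and ELL analyses.

**Assumption 1 (Smoothness).** Each $\nabla f^{(i)}$ is $L$-Lipschitz.

**Assumption 2 (Bounded Stochastic Noise).** The stochastic gradient of spoke $i$ at $x$ has variance $\sigma_i^2(x)\le\sigma^2$.

**Assumption 3 (Bounded Heterogeneity).** For all $x$, $\frac1n\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\mathcal H^2$.

The error of a run and its optimal worst-case value are

$$\mathcal E=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|\nabla F(x_t^{(i)})\|^2,\qquad\mathcal E^*(T)=\inf_{\gamma\ge0}\ \sup\ \mathcal E.$$

The supremum is over all problems, in any dimension, that satisfy Assumptions 1–3 and $F(x_0)-\inf F\le\Delta_0$. We take $L,\Delta_0>0$.

**Theorem 1 (Tight rate).** *For every exchangeable scheme with $\beta\le2/3$ and every $T\ge1$,*

$$\mathcal E^*(T)=\Theta\big(\min\{L\Delta_0,\ R(\beta,\delta)\}\big),$$

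*with absolute implied constants.*

The drift also governs individual problems. Suppose $F$ is strongly convex with minimizer $x^*$, and define the error floor

$$\Phi(\gamma)=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_i\mathbb E\langle\nabla F(x_t^{(i)}),\,x_t^{(i)}-x^*\rangle.$$

For quadratic $F$, this is twice the long-run excess loss.

**Theorem 2 (Exact error floor).** *Let the scheme be exchangeable with $\beta\le2/3$. Let Assumptions 1–3 hold, let $F$ be strongly convex, and let each $\sigma_i^2(\cdot)$ be continuous at $x^*$. Put $\sigma_*^2=\frac1n\sum_i\sigma_i^2(x^*)$ and $\mathcal H_*^2=\frac1n\sum_i\|\nabla f^{(i)}(x^*)\|^2$. Then*

$$\lim_{\gamma\downarrow0}\frac{2n\,\Phi(\gamma)}\gamma=\sigma_*^2+\Lambda,\qquad\Lambda=\frac\delta{1-\beta}\Big[\Big(1-\frac1n\Big)\sigma_*^2+\frac{1+\lambda}{1-\lambda}\mathcal H_*^2\Big].$$

Thus $\Lambda$ is the excess over exact averaging. It can be large even when $\beta=0$.

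### 4.2 Drift of HSL, ELL and S-HSL

**Theorem 3.**

*(a) Every HSL configuration has $\lambda=0$ and*

$$\frac{\beta_{HSL}}8\le\beta\le\beta_{HSL}<\frac23,\qquad\frac{\beta'}2\le\delta\le2\beta',\qquad\delta\ge\frac n{n_hb_{hs}}\cdot\frac{n-b_{hs}}{n-1}.$$

*(b) ELL has $\lambda=\beta_{EL}\le\min\{1/k,\,2/3\}$, $\ \lambda/2\le\beta\le\lambda$, $\ s\ge1-1/k$, and*

$$\delta\le\frac{s(1-p)}{k^2}.$$

*(c) Let $n_h\le n$ and $n_hb_{hs}\ge nb_{sh}$, and put $B=b_{hs}b_{hh}b_{sh}$. Then S-HSL has*

$$\beta\le\frac{12}B,\qquad\delta\le\frac8{a\,b_{hh}^2}+\frac{140}B.$$

*If also $n_hb_{hh}\ge nb_{sh}$, then $\delta\le148/B$.*

By (a) and Theorem 1, the rate of Sharma et al. is tight for every configuration whenever it is below the trivial level $L\Delta_0$.

By (b), the heterogeneity in the leading term for ELL is at most of order $\mathcal H^2/k^2$. Hence $k\approx\mathcal H/\sigma$ already suffices for linear speedup.

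### 4.3 Lower Bounds on the Drift

The next theorem needs no exchangeability. The factor $s$ must appear, since $W=I$ has no drift. Write $(x)_+=\max\{x,0\}$.

**Theorem 4.** *Every local rule satisfies the following bounds.*

*(a) **Receiver-driven uploads, at any depth.** Suppose every edge leaving a spoke belongs to a poll, in which a fixed node at a fixed stage draws a uniform set of spokes of prescribed size. Suppose the polls are independent of each other and of all other edges. Let $U$ be the number of poll edges, and let the cone of a uniformly random spoke contain $\rho n$ of them in expectation. Then*

$$\delta\ge(s-\rho)_+^2\,\frac nU.$$

*(b) **Sender-driven gossip.** On the graph of ELL with $n\ge4$,*

$$\delta\ge\frac{s^2(1-p)^2}{k(k+1)}.$$

*(c) **Downloads from hubs.** Suppose spokes receive only in the last stage. Let this stage consist of $bn$ hub-to-spoke edges, with $b\ge1$, drawn independently of the earlier stages. Suppose no spoke has paths to more than $m\ge1$ hubs, and put $P=mbn/n_h$. If each spoke independently draws a uniform set of $b$ hubs, then*

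$$\delta\ge\frac{(s-P/n)_+^2}{P}.$$

*If instead each hub independently draws a uniform set of $bn/n_h$ spokes, then for an absolute constant $C$,*

$$\delta\ge\frac{(s-Cb^2P/\sqrt n)_+^2}{b(P+1)}.$$

An exchangeable scheme with $\beta\le2/3$ has $s\ge1/12$ by Lemma A.1. For such schemes, Theorem 4 has three consequences.

- **HSL cannot be repaired by reweighting.** Its network has $\rho\le b_{hs}(b_{hh}+1)b_{sh}/n\le2B/n$. If $B\le n/48$, every local rule has $\delta=\Omega(n/U)$. Extra hub tiers do not help as long as $\rho\le1/24$.
- **The drift of ELL is optimal for its graph.** For $n\ge4$ and $k\le n/2$, every local rule has $\delta=\Omega(1/k^2)$. For ELL itself, $k^2\delta\to1$ as $k\to\infty$ and $k/n\to0$.
- **S-HSL is optimal for its fan-out and download stage.** A model reaches at most $m=a(b_{hh}+1)$ hubs, so $P\le2B$. If $B\le n/48$, every network with this $m$ and the same download stage has $\delta=\Omega(1/B)$. This matches the last bound of Theorem 3(c).

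## 5. Evaluation at Equal Edge Budgets

Our comparison is analytic. The table gives the parameters at a budget of $kn$ edges.

| Scheme | Restriction | $\beta$ | Drift $\delta$ |
|---|---|---|---|
| HSL | $b_{hs}\le n/2$ | $\Theta(\beta_{HSL})$ | $>\dfrac1{2(k-1)}$ |
| ELL | none | $\le\dfrac1k$ | $\le\dfrac1{k^2}$ |
| S-HSL | $n_h\le n$, and $kn/3$ edges per stage | $O\Big(\dfrac{n_h^2}{k^3n^2}\Big)$ | $O\Big(\dfrac{n_h^2}{k^3n^2}\Big)$ |

The first row follows from Theorem 3(a), because $n_hb_{hs}<(k-1)n$. The last row requires $k/3$ and $kn/(3n_h)$ to be integers, the latter smaller than $n_h$.

**Corollary 5.** *Let $3\le k\le n-1$. Compare ELL of out-degree $k$ with any HSL configuration that has at most $kn$ edges and $b_{hs}\le n/2$.*

*(a) If $\mathcal H>0$ and $\mathcal H\ge k\sigma$, then $\liminf_{T\to\infty}\mathcal E^*_{HSL}(T)/\mathcal E^*_{ELL}(T)=\Omega(\sqrt k)$. For all sufficiently small target errors, HSL needs $\Omega(k)$ times as many rounds in the worst case.*

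*(b) On every problem covered by Theorem 2,*

$$\Lambda_{HSL}\ge\frac{k^2}{2(k+1)}\,\Lambda_{ELL}.$$

*Unless $\sigma_*=\mathcal H_*=0$, ELL has a strictly lower error floor at every sufficiently small step size.*

**Two Examples:** Sharma et al. highlight the configuration $(n,n_h,b_{hs},b_{hh},b_{sh})=(100,5,2,2,2)$, which has 220 edges. Its drift exceeds $9.8$. ELL with 200 edges has drift below $0.25$.

Next let $n$ be a large cube, and take $n_h=n^{2/3}$, $b_{hs}=b_{hh}=n^{1/3}$ and $b_{sh}=1$. Both hub networks use $3n$ edges and have $\beta=O(n^{-2/3})$. The drift is $\Theta(1)$ for HSL and $\Theta(n^{-2/3})$ for S-HSL. When $\sigma=0<\mathcal H$, S-HSL therefore saves a factor $\Theta(n^{2/3})$ in worst-case rounds at small target errors.

**Relation to the Reported Experiments:** Corollary 5 does not contradict the experiments of Sharma et al., which use 500 rounds at fixed step sizes. HSL can have a much smaller $\beta$ than ELL, and this helps while the second term of $R$ dominates. For $\sigma=0$, our bounds guarantee that the leading term for HSL is at least of the order of all three terms for ELL once $T\gtrsim kn^3L\Delta_0/\mathcal H^2$.

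## 6. Discussion

The consensus distance ratio alone does not rank randomized topologies. It controls the $T^{-2/3}$ term of the rate, while the drift controls the $T^{-1/2}$ term. The hubs of HSL improve the first quantity, and its receiver-driven uploads limit the second. S-HSL makes both small, although its hubs no longer choose whom they hear.

The convergence results concern update (1), with one local step and a constant step size. They are not lower bounds for methods with memory. Theorem 4 concerns local rules, and parts (a) and (c) are informative only for sparse networks. Appendix C shows why restrictions of this kind are needed. We leave open whether sender-driven downloads can gain the extra factor $b$ that Theorem 4(c) allows.

## Appendix A. Useful Lemmas

We use the notation

$$M^2=\sigma^2+\mathcal H^2,\qquad q_t=\mathbb E\,\mathrm{CD}(X_t),\qquad u_t=\mathbb E\,\mathrm{CD}(X_{t+1/4}),$$

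$$\bar\nabla_t=\frac1n\sum_i\nabla f^{(i)}(x_t^{(i)}),\qquad\sigma_t^2=\frac1n\sum_i\mathbb E\,\sigma_i^2(x_t^{(i)}).$$

Recall that the mean of $b$ rows drawn without replacement from an $m$-row matrix $X$ is unbiased and has variance $\frac{m-b}{b(m-1)}\mathrm{CD}(X)$.

**Lemma A.1 (Exchangeable mixing).** For an exchangeable scheme and any fixed $X$,

$$\mathbb EW=J+\lambda(I-J),\qquad\mathbb E\,\mathrm{CD}(WX)=\beta\,\mathrm{CD}(X),\qquad\mathbb E\|\overline{WX}-\bar x\|^2=\frac\delta n\mathrm{CD}(X).$$

Moreover, $\lambda^2\le\beta$ and $\beta+\delta/n=(\mathbb E\|W\|_F^2-1)/(n-1)$.

**Lemma A.2 (One round).** Under Assumptions 1–3 and an exchangeable scheme,

$$\bar x_{t+1}=\bar x_t-\gamma\bar\nabla_t+\zeta_t,\qquad\mathbb E[\zeta_t\mid X_t]=0,\qquad\mathbb E\|\zeta_t\|^2=\frac{\gamma^2\sigma_t^2+\delta u_t}n.$$

Also $q_{t+1}=\beta u_t$ and $\|\bar\nabla_t-\nabla F(\bar x_t)\|^2\le L^2\mathrm{CD}(X_t)$. If $\beta\le2/3$ and $\gamma\le1/(10L)$, then $u_t\le100\gamma^2M^2$ for all $t$.

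**Lemma A.3 (Inverse moments).** Let $K\sim\mathrm{Bin}(m,\pi)$ and $\mu=(m+1)\pi>0$. For every integer $r\ge1$,

$$\mathbb E\frac1{K+1}=\frac{1-(1-\pi)^{m+1}}\mu,\qquad\mathbb E\frac1{(K+1)\cdots(K+r)}\le\mu^{-r},\qquad\mathbb E\Big(\frac\mu{K+1}-1\Big)^2\le\frac4\mu.$$

**Lemma A.4 (Test vectors).** Let $\chi\in\mathbb R^n$ be random, possibly dependent on $W$, with $\mathbb E\chi=0$. Then

$$\Big(\mathbb E\sum_{i,j}W_{ij}\chi_j\Big)^2\le(n-1)\,\delta\;\mathbb E\|\chi\|^2.$$

**Lemma A.5 (Polls).** Let finitely many random variables $\omega_e$ be independent of each other and of a $\sigma$-field $\mathcal G$. Let $C_e\subseteq[n]$ be determined by $\mathcal G$ and $\omega_e$, with $\Pr(j\in C_e\mid\mathcal G)\le\pi_e$ for all $j$, where the $\pi_e$ are constants. Let $W$ and index sets $Q_1,\dots,Q_n$ be determined by $\mathcal G$ and $(\omega_e)_e$. Suppose that:

1. if $j\ne i$ and $W_{ij}>0$, then $j\in C_e$ for some $e\in Q_i$;
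2. $W_{ij}\mathbf 1[e\notin Q_i]$ does not depend on $\omega_e$.

Then $\delta\ge(s-\rho)_+^2/\sum_e\pi_e$, where $\rho=\frac1n\sum_i\mathbb E\sum_{e\in Q_i}\pi_e$.

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 1

Put $\nu=(\sigma^2+\delta M^2)/n$.

**Upper bound.** Let $0<\gamma\le1/(10L)$. By smoothness and Lemma A.2,

$$\mathbb EF(\bar x_{t+1})\le\mathbb EF(\bar x_t)-\gamma\,\mathbb E\langle\nabla F(\bar x_t),\bar\nabla_t\rangle+\frac{L\gamma^2}2\mathbb E\|\bar\nabla_t\|^2+50L\gamma^2\nu.$$

The identity $2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|y-z\|^2$ and $\gamma L\le1$ give

$$\mathbb EF(\bar x_{t+1})\le\mathbb EF(\bar x_t)-\frac\gamma2\mathbb E\|\nabla F(\bar x_t)\|^2+\frac{\gamma L^2}2q_t+50L\gamma^2\nu.$$

We also have $q_t\le100\beta\gamma^2M^2$ and

$$\frac1n\sum_i\mathbb E\|\nabla F(x_t^{(i)})\|^2\le2\,\mathbb E\|\nabla F(\bar x_t)\|^2+2L^2q_t.$$

Summing over $t$ yields

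$$\mathcal E\le\frac{4\Delta_0}{\gamma T}+200L\gamma\nu+400\beta L^2\gamma^2M^2.$$

Choose

$$\gamma=\min\Big\{\sqrt{\frac{\Delta_0}{L\nu T}},\ \sqrt[3]{\frac{\Delta_0}{\beta L^2M^2T}},\ \frac1{10L}\Big\}.$$

Then $\mathcal E=O(R(\beta,\delta))$. The choice $\gamma=0$ gives $\mathcal E\le2L\Delta_0$.

**Lower bound.** If $\gamma L\ge2$, give every spoke the noiseless objective $Lz^2/2$, started at $\sqrt{2\Delta_0/L}$. The iterates never shrink, so $\mathcal E\ge2L\Delta_0$.

Otherwise put $\mu=\min\{L,1/(2\gamma T)\}$ and

$$f^{(i)}(y,z)=\frac L2y^2+\eta_iy+\frac\mu2z^2,\qquad\sum_i\eta_i=0,\qquad\frac1n\sum_i\eta_i^2=\mathcal H^2.$$

Add independent uniform $\pm\sigma$ noise to the $y$-derivative, and start at $(0,\sqrt{2\Delta_0/\mu})$. This problem is admissible.

All spokes share the coordinate $z_t=(1-\gamma\mu)^tz_0\ge z_0/2$. It contributes at least $\mu\Delta_0/2$ to $\mathcal E$. If $\gamma LT\le2$, this is at least $L\Delta_0/8$, and we are done. So assume $2/T<\gamma L<2$. Then $T\ge2$, and the contribution is at least $\Delta_0/(4\gamma T)$.

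Let $y_t\in\mathbb R^n$ collect the first coordinates. Put $m_t=\mathbb E(I-J)y_{t+1/4}$ and $\theta=(1-\gamma L)\lambda$. By Lemma A.1,

$$m_t=\theta m_{t-1}-\gamma\eta,\qquad m_{-1}=0.$$

Since $|\theta|\le\sqrt{2/3}$, every partial sum $1+\theta+\dots+\theta^t$ is at least $1-|\theta|>1/6$. Jensen's inequality and the independence of the fresh noise give

$$u_t\ge\mathrm{CD}(m_t)+\Big(1-\frac1n\Big)\gamma^2\sigma^2\ge\frac{\gamma^2M^2}{36}.$$

Lemma A.2 now yields

$$q_{t+1}\ge\frac{\beta\gamma^2M^2}{36},\qquad\mathbb E\bar y_{t+1}^2\ge(1-\gamma L)^2\,\mathbb E\bar y_t^2+\frac{\gamma^2\nu}{36}.$$

For $t\ge T/2$ we have $\sum_{r<t}(1-\gamma L)^{2r}\ge1/(4\gamma L)$. Indeed, the first term suffices if $\gamma L\ge1/4$. Otherwise the sum is at least $(1-e^{-2})/(2\gamma L)$.

At least $T/3$ of the indices $t<T$ satisfy $t\ge T/2$. Each has a first-coordinate error of $L^2(\mathbb E\bar y_t^2+q_t)$. Hence

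$$\mathcal E\ge\frac{\Delta_0}{4\gamma T}+\frac{L\gamma\nu}{432}+\frac{\beta L^2\gamma^2M^2}{108}.$$

By the AM–GM inequality, this is at least a constant times each of the first two terms of $R$. Since $\gamma<2/L$, it is also at least $L\Delta_0/(8T)$. ∎

### B.2 Proof of Theorem 2

Here $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\downarrow0$, with the problem and scheme fixed. They hold uniformly over all $t$ beyond a threshold that may depend on $\gamma$.

Let $\mu$ be the strong convexity constant, and put $r_t=\mathbb E\|\bar x_t-x^*\|^2$. Lemma A.2 gives $q_t,u_t=O(\gamma^2)$ and

$$r_{t+1}=r_t-2\gamma\,\mathbb E\langle\bar x_t-x^*,\bar\nabla_t\rangle+\gamma^2\mathbb E\|\bar\nabla_t\|^2+\frac{\gamma^2\sigma_t^2+\delta u_t}n.\tag{2}$$

The expected inner product is at least $\frac\mu2r_t-\frac{L^2}{2\mu}q_t$, and $\mathbb E\|\bar\nabla_t\|^2\le2L^2(r_t+q_t)$. Thus

$$r_{t+1}\le(1-\gamma\mu+2\gamma^2L^2)r_t+O(\gamma^2),$$

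and so $r_t=O(\gamma)$. It follows that $\mathbb E\|\bar\nabla_t\|^2=O(\gamma)$. Since each $\sigma_i^2(\cdot)$ is bounded and continuous at $x^*$, we also get $\sigma_t^2=\sigma_*^2+o(1)$.

**The limit of $u_t/\gamma^2$.** Use the norm $|X|^2=\|X\|_F^2/n$ and its inner product. Put

$$Z_t=(I-J)X_t/\gamma,\qquad Y_t=(I-J)X_{t+1/4}/\gamma.$$

Let $G_*$ have rows $\nabla f^{(i)}(x^*)$, which sum to zero, and let $\Xi_t$ be the gradient noise. Then

$$Y_t=Z_t-G_*-(I-J)\Xi_t+E_t,\qquad\mathbb E|E_t|^2\le L^2(r_t+q_t)=O(\gamma).$$

By Lemma A.1, $\mathbb EZ_{t+1}=\lambda\,\mathbb EY_t$. Since $|\lambda|<1$, this gives $\mathbb EZ_t=-\frac\lambda{1-\lambda}G_*+o(1)$. Now expand $\mathbb E|Y_t|^2$, using $\mathbb E|Z_t|^2=\beta\,\mathbb E|Y_{t-1}|^2=O(1)$:

$$\mathbb E|Y_t|^2=\beta\,\mathbb E|Y_{t-1}|^2+\frac{1+\lambda}{1-\lambda}\mathcal H_*^2+\Big(1-\frac1n\Big)\sigma_*^2+o(1).$$

Because $u_t=\gamma^2\mathbb E|Y_t|^2$ and $\beta<1$, we obtain $\delta u_t=\gamma^2(\Lambda+o(1))$.

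**Conclusion.** Average (2) over $t<T$ and let $T\to\infty$. The bounded terms $r_t$ telescope. Every limit point of the time average of $\mathbb E\langle\bar x_t-x^*,\bar\nabla_t\rangle$ is therefore

$$\frac\gamma{2n}\big(\sigma_*^2+\Lambda+o(1)\big).$$

By smoothness and Cauchy–Schwarz, this expected inner product differs from $\frac1n\sum_i\mathbb E\langle\nabla F(x_t^{(i)}),x_t^{(i)}-x^*\rangle$ by $O(\sqrt{r_tq_t}+q_t)=O(\gamma^{3/2})$. ∎

### B.3 Proof of Theorem 3

We begin with (b), which the other parts use.

**Part (b): ELL.** Let $S_j$ be the set of targets of node $j$, and let $A_i$ be the in-degree of node $i$. Lemma A.3 gives

$$w:=1-s=\mathbb E\frac1{A_i+1}=\frac{n-1}{kn}\big(1-(1-p)^n\big)\le\frac{n-1}{kn}.$$

Hence $s\ge1-1/k$ and $\lambda=\frac{nw-1}{n-1}=\beta_{EL}\le1/k$. For $k=1$, put $x=1-p$. Then $\lambda=x(1-x^{n-1})\le x(1-x/e)\le1-1/e<2/3$.

Row $i$ has squared norm $1/(A_i+1)$, so $\mathbb E\|W\|_F^2=nw$. By Lemma A.1,

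$$\beta+\delta/n=\lambda.\tag{3}$$

The column sum of node $j$ is $c_j=\sum_{i\in S_j\cup\{j\}}1/(A_i+1)$. Condition on $S_j$. By symmetry, $c_j$ has conditional mean $1$. The term $i=j$ has mean $w$, so each of the other $k$ terms has mean $s/k$.

We use three facts from Joag-Dev and Proschan (1983):

- The indicators of a uniform subset of fixed size are negatively associated.
- A union of independent negatively associated families is negatively associated.
- Two nonincreasing functions of disjoint parts of such a family have nonpositive covariance.

The terms of $c_j$ are nonincreasing functions of disjoint sets of edge indicators. Their conditional covariances are therefore nonpositive. Since $\mathbb E\sum_iW_{ij}^2=w$ by symmetry,

$$\operatorname{Var}c_j\le w-w^2-\frac{s^2}k=s\,\frac{(k+1)w-1}k\le s\,\frac{n-k-1}{k^2n}.$$

Multiplying by $n/(n-1)$ gives $\delta\le s(1-p)/k^2$.

Finally, $w^2+s^2/k\ge1/(k+1)\ge1/n$. The same display then gives $\delta\le\lambda$, and (3) gives $\lambda/2\le\beta\le\lambda$.

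**Part (a): HSL.** The first-stage matrix has mean $1/n$ in every entry and is independent of the later stages. Hence $\mathbb EW=J$ and $\lambda=0$.

Fix $X$ with $\mathrm{CD}(X)=1$. After the first stage, the hub models are i.i.d. with mean $\bar x$ and variance $\beta_{hs}$. The average has moved by $\beta_{hs}/n_h$ in mean square, and the expected consensus distance is $(1-1/n_h)\beta_{hs}$. The third stage has the same form, with $\beta_{sh}$ and $n$ in place of $\beta_{hs}$ and $n_h$.

The second stage is ELL on the hubs. By the proof of (b), its parameters satisfy $\beta_{hh}/2\le\beta_2\le\beta_{hh}<2/3$ and $\delta_2\le\beta_{hh}$.

The three displacements of the average are martingale differences, so their mean squares add. Thus

$$\beta=\Big(1-\frac1{n_h}\Big)\Big(1-\frac1n\Big)\beta_{hs}\beta_2\beta_{sh},$$

$$\delta=\frac n{n_h}\beta_{hs}+\Big(1-\frac1{n_h}\Big)\beta_{hs}\Big(\frac n{n_h}\delta_2+\beta_2\beta_{sh}\Big).$$

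These formulas give the bounds on $\beta$ and the bound $\delta\le2\beta'$. They also give

$$\delta\ge\frac n{n_h}\beta_{hs}+\frac{\beta_{HSL}}4,$$

which implies both stated lower bounds on $\delta$.

**Part (c): S-HSL.** Abbreviate $h=n_h$, $\ell=b_{hs}$, $g=b_{hh}$ and $b=b_{sh}$. Then $\ell=an/h\ge a\ge b$ and $B=\ell gb$.

Let $d_v$ be one plus the gossip in-degree of hub $v$, and let $N_v$ be its total count. Given the gossip graph, each of the $an$ copies reaches $v$ independently with probability $d_v/h$. Lemma A.3 gives

$$\mathbb E\,d_v^{-1}\le1/g,\qquad\mathbb E\,d_v^{-2}\le2/g^2.$$

Let $y_v\in\mathbb R^n$ be the coefficient vector of the model of hub $v$, with $y_v=0$ for an empty hub. Put $z_v=(I-J)y_v$ and $\bar z=\frac1h\sum_vz_v$. Let $Z_i$ be the mean of $z_v$ over the hubs drawn by spoke $i$, and let $\epsilon_i$ be the fraction of them that are empty. Writing $W_i$ for row $i$,

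$$W_i-\mathbf 1/n=Z_i+\epsilon_i(I-J)e_i.\tag{4}$$

We need one sampling inequality. Let $(w_e)$ be an exchangeable random vector indexed by the copies, and let $\hat w_j$ be the sum of its entries over the copies of spoke $j$. Given the multiset of entries, $\hat w_j$ is a sum of $a$ draws without replacement. Hence, for every constant $\theta$,

$$\mathbb E\|(I-J)\hat w\|^2\le\mathbb E\sum_e(w_e-\theta)^2.\tag{5}$$

*Empty hubs.* Since $d_v-1$ is binomial with mean $g$, and $\ell\ge1$,

$$\mathbb E\epsilon_i^2\le\Pr(N_v=0)\le\mathbb Ee^{-\ell d_v}\le e^{-\ell-g/2}\le\frac1{\ell^2g}\le\frac1B.\tag{6}$$

*Download sampling.* Apply (5) with $\theta=0$, giving weight $1/N_v$ to the copies that reach $v$ and zero to the rest. With Lemma A.3,

$$\mathbb E\|z_v\|^2\le\mathbb E\frac2{N_v+1}\le\mathbb E\frac2{\ell d_v}\le\frac2{\ell g}.$$

Given the first two stages, the $Z_i$ are independent with mean $\bar z$. Each averages $b$ hubs, so

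$$\mathbb E\|Z_i-\bar z\|^2\le2/B.\tag{7}$$

*The hub average.* Let $T_e$ be the set of $g+1$ hubs reached by copy $e$. Put $\kappa_e=\sum_{v\in T_e}\ell/N_v$, and split

$$\kappa_e-1=\Big(\sum_{v\in T_e}\frac1{d_v}-1\Big)+\sum_{v\in T_e}\frac1{d_v}\Big(\frac{\ell d_v}{N_v}-1\Big).$$

The first part is a centered ELL column sum. By (b), its second moment is at most $1/g^2$.

For the second part, condition on the gossip graph and the first hub of $e$. For $v\in T_e$ we have $N_v-1\sim\mathrm{Bin}(an-1,d_v/h)$. By Cauchy–Schwarz and Lemma A.3, the conditional second moment is at most

$$(g+1)\sum_{v\in T_e}\frac4{\ell d_v^3}.$$

Given the graph, $v\in T_e$ with probability $d_v/h$. The expectation of this bound is therefore $4(g+1)\,\mathbb E d_v^{-2}/\ell\le16/(\ell g)$.

For $w_e=\kappa_e/a$ we have $(I-J)\hat w=n\bar z$. Applying (5) with $\theta=1/a$, and using $a\ge b$, gives

$$\mathbb E\|n\bar z\|^2\le\frac na\,\mathbb E(\kappa_e-1)^2\le n\Big(\frac2{ag^2}+\frac{32}B\Big).\tag{8}$$

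*Conclusion.* Summing (4) over $i$ gives

$$\mathbf c-\mathbf 1=n\bar z+\sum_i(Z_i-\bar z)+(I-J)\epsilon.$$

The first two terms are orthogonal in expectation. By (6)–(8),

$$(n-1)\delta\le2n\Big(\frac2{ag^2}+\frac{34}B\Big)+\frac{2n}B.$$

The mean row minimizes the sum of squared distances to the rows. So by (4), (6) and (7),

$$(n-1)\beta\le\sum_i\mathbb E\|W_i-\mathbf 1/n-\bar z\|^2\le\frac{6n}B.$$

The stated bounds follow from $n/(n-1)\le2$. If $hg\ge nb$, then $ag^2\ge B$, which gives the last claim. ∎

### B.4 Proof of Theorem 4

**Part (a).** Let $\mathcal G$ contain the seed and all edges outside the polls. For a poll $e$ of size $b_e$, let $\omega_e=C_e$ be the sampled set, and put $\pi_e=b_e/n$. Let $Q_i$ be the set of polls in the cone of $i$.

A path from a spoke $j\ne i$ to $i$ begins with a poll edge. This gives condition 1 of Lemma A.5. Whether $e\in Q_i$ depends only on later stages, and if $e\notin Q_i$, then changing $C_e$ does not change the cone. This gives condition 2. Since $\sum_e\pi_e=U/n$, the lemma proves the claim.

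**Part (b).** The claim is trivial if $p=1$, so assume $p<1$. Put $\xi_{jl}=\mathbf 1[l\in S_j]-p$ for $l\ne j$, and $\xi_{jj}=0$. Define

$$D_j=\sum_m\xi_{mj},\qquad O_j=\sum_{m\ne j}\sum_l\xi_{jl}\xi_{ml},\qquad\chi_j=D_j+\alpha O_j,$$

where

$$\theta=1+\frac{n-3}{(n-2)^2},\qquad\alpha=\frac{n-1}{(n-2)\theta(1-p)}.$$

Here $D_j$ is the excess in-degree of $j$, and $O_j$ measures how crowded its targets are. Both have mean zero.

*Correlation.* Let $\mathcal F_i$ be generated by the seed and the set of senders to $i$. It determines row $i$ of $W$. Given $\mathcal F_i$, the rows of $\xi$ remain independent, and

$$\mathbb E[\xi_{jl}\mid\mathcal F_i]=-\frac{\xi_{ji}}{n-2}\qquad\text{for }l\notin\{i,j\}.$$

It follows that $\mathbb E[\chi_i\mid\mathcal F_i]=D_i$. For $j\ne i$, it follows that

$$\mathbb E[D_j\mid\mathcal F_i]=-\frac{D_i-\xi_{ji}}{n-2},\qquad\mathbb E[O_j\mid\mathcal F_i]=\theta\,\xi_{ji}(D_i-\xi_{ji}).$$

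If $j$ sends to $i$, then $\xi_{ji}=1-p$. The choice of $\alpha$ then gives $\mathbb E[\chi_j\mid\mathcal F_i]=D_i-(1-p)$. Whatever weights node $i$ chooses, we therefore have

$$\sum_jW_{ij}\,\mathbb E[\chi_j\mid\mathcal F_i]=D_i-(1-p)(1-W_{ii}).$$

Summing over $i$ and taking expectations,

$$\mathbb E\sum_{i,j}W_{ij}\chi_j=-ns(1-p).\tag{9}$$

*Variance.* We have $\mathbb ED_j^2=k(1-p)$. Also $\mathbb E[D_jO_j]=0$, because $O_j$ is linear in row $j$ of $\xi$ and $D_j$ does not involve that row.

The terms of $O_j$ for different $m$ are orthogonal. Within a row of $\xi$, the off-diagonal entries have variance $p(1-p)$ and covariance $-p(1-p)/(n-2)$. Hence

$$\mathbb EO_j^2=(n-1)(n-2)\,\theta\,p^2(1-p)^2.$$

For $n\ge4$ we have $(n-2)\theta=n-1-\frac1{n-2}\ge(n-1)^2/n$. Therefore

$$\mathbb E\chi_j^2=k(1-p)+\frac{(n-1)k^2}{(n-2)\theta}\le\frac n{n-1}\,k(k+1).$$

Lemma A.4 and (9) give $n^2s^2(1-p)^2\le n^2\delta\,k(k+1)$, as required.

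**Part (c), when the spokes draw.** Let $\mathcal G$ contain the seed and the earlier stages. Let $\omega_i$ be the draw of spoke $i$, and let $C_i$ be the set of spokes with a path to one of the drawn hubs. A union bound gives

$$\Pr(j\in C_i\mid\mathcal G)\le mb/n_h=P/n.$$

Apply Lemma A.5 with $Q_i=\{i\}$ and $\pi_i=P/n$.

**Part (c), when the hubs draw.** We may assume $P\le\sqrt n$, since otherwise the claim is trivial for $C\ge1$. Condition on the seed and the earlier stages, and let $R_j$ be the set of hubs reached by spoke $j$.

Put $\pi=b/n_h$ and $\xi_{vl}=\mathbf 1[v\text{ sends to }l]-\pi$. Define

$$D_j=\sum_v\xi_{vj},\qquad\chi_j=D_j+\frac{n-1}n\sum_{v\in R_j}\sum_{w\notin R_j}\langle\xi_v,\xi_w\rangle.$$

The variable $D_j$ and these inner products are centered and mutually orthogonal. Each inner product has second moment $\pi^2(1-\pi)^2n^2/(n-1)$. Thus

$$\mathbb E\chi_j^2\le b+mn_h\pi^2n=b(P+1).$$

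Let $\mathcal F_i$ record which hubs send to $i$. Let $A_i$ be their number, and let $K_{ij}$ be the number of them in $R_j$. Put $t_{ij}=K_{ij}-|R_j|\pi$. For $l\ne i$ we have $\mathbb E[\xi_{vl}\mid\mathcal F_i]=-\xi_{vi}/(n-1)$. Consequently,

$$\mathbb E[\chi_j\mid\mathcal F_i]=t_{ij}(D_i-t_{ij})+\begin{cases}D_i,&j=i,\\-D_i/(n-1),&j\ne i.\end{cases}\tag{10}$$

Call $i$ *good* if $K_{ii}=0$ and $K_{ij}\le1$ for all $j$. Since $|R_j|\pi\le P/n$ and $P\ge1$, the probability that $i$ is not good is at most

$$\frac Pn+\frac n2\Big(\frac Pn\Big)^2\le\frac{2P^2}n.$$

Suppose $i$ is good. Up to an error $O((|D_i|+1)P/n)$, expression (10) equals $D_i$ for $j=i$, and $D_i-1$ for every other $j$ with $W_{ij}>0$.

In all cases, (10) and these two values are $O((A_i+b)^2)$. Since $A_i$ is binomial with mean $b\ge1$, we have $\mathbb E(A_i+b)^4=O(b^4)$. By Cauchy–Schwarz, the event that $i$ is not good contributes an error $O(b^2P/\sqrt n)$.

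Row $i$ is a probability vector and $\mathbb ED_i=0$. Averaging over $i$ and removing the conditioning gives

$$\frac1n\,\mathbb E\sum_{i,j}W_{ij}\chi_j=-s+O(b^2P/\sqrt n).$$

Lemma A.4 completes the proof. ∎

### B.5 Proof of Corollary 5

By Section 5, HSL has $\delta>1/(2(k-1))$.

For (a), the quantity $\sigma^2+\delta M^2$ is at least $\mathcal H^2/(2k)$ for HSL and at most $3\mathcal H^2/k^2$ for ELL. The other two terms of $R$ are $o(T^{-1/2})$, so Theorem 1 gives both claims.

For (b), put $M_*^2=(1-1/n)\sigma_*^2+\mathcal H_*^2$. HSL has $\lambda=0$. ELL has $0\le\beta\le\lambda\le1/k$ and $\delta\le s/k^2\le(1-\lambda)/k^2$. Hence

$$\Lambda_{HSL}\ge\frac{M_*^2}{2(k-1)},\qquad\Lambda_{ELL}\le\frac{1+\lambda}{k^2(1-\beta)}M_*^2\le\frac{k+1}{k^2(k-1)}M_*^2.$$

This gives the stated ratio, which exceeds $1$ for $k\ge3$. The strict comparison follows from Theorem 2. ∎

## Appendix C. Additional Results and Remarks

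**Remark C.1 (Repeated mixing).** Apply an exchangeable scheme $r$ times independently after each local step. By Lemma A.1 and orthogonality of the displacements, the parameters become $\beta^r$ and $\delta(1+\beta+\dots+\beta^{r-1})$. Repeating HSL therefore improves consensus but never lowers the drift.

**Remark C.2 (Sparsity is needed).** If $b_{hh}=n_h-1$, every cone in HSL contains all polls. A local rule may then average the $N$ distinct polled spokes, which gives $\|\mathbf c-\mathbf 1\|^2=n(n-N)/N$. Since $\mathbb E(n-N)\le ne^{-U/n}$, this rule has $\delta\le2ne^{-U/n}$. That is far below $n/U$ when $U\gg n\log n$.

**Remark C.3 (Independence between stages is needed).** Partition the hubs into $r$ fixed cliques that pool their sums and counts. Let every spoke upload to one random hub and download from that same hub. Then $W$ averages within at most $r$ groups, so $\delta=0$ and $\beta\le(r-1)/(n-1)$. This is random group averaging in the spirit of Ryabinin et al. (2021). It needs two-way links and a prearranged hub graph, neither of which HSL or ELL assumes.

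## Appendix D. Proofs of the Lemmas

**Proof of Lemma A.1.** A matrix that commutes with all permutation matrices is a linear combination of $I$ and $J$. This applies to

$$\mathbb EW,\qquad\mathbb E[W^\top(I-J)W],\qquad\mathbb E[(\mathbf c-\mathbf 1)(\mathbf c-\mathbf 1)^\top].$$

The first fixes $\mathbf 1$, and the other two annihilate it. Taking traces identifies them as $J+\lambda(I-J)$, $\beta(I-J)$ and $\delta(I-J)$. Since $\overline{WX}-\bar x=X^\top(\mathbf c-\mathbf 1)/n$, the three identities follow.

Jensen's inequality gives $\lambda^2(n-1)=\|(I-J)\mathbb EW\|_F^2\le\beta(n-1)$. The last claim follows from

$$\|W\|_F^2=\|(I-J)W\|_F^2+1+\|\mathbf c-\mathbf 1\|^2/n.\qquad∎$$

**Proof of Lemma A.2.** The vector $\zeta_t$ is the sum of $-\gamma$ times the averaged gradient noise and the displacement caused by mixing. These are successive martingale differences. Their mean squares are $\gamma^2\sigma_t^2/n$ and, by Lemma A.1, $\delta u_t/n$. The same lemma gives $q_{t+1}=\beta u_t$. The bound on $\bar\nabla_t-\nabla F(\bar x_t)$ follows from smoothness and Jensen's inequality.

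For the last claim, note that $\sqrt{\mathbb E\,\mathrm{CD}(\cdot)}$ is a seminorm. Split row $i$ of $G_t$ into $\nabla f^{(i)}(x_t^{(i)})-\nabla f^{(i)}(\bar x_t)$ and the sum of $\nabla f^{(i)}(\bar x_t)$ and the noise. The two parts have seminorms at most $L\sqrt{q_t}$ and $M$. Thus

$$\sqrt{u_t}\le1.1\sqrt{q_t}+\gamma M.$$

Since $q_0=0$ and $1.1\sqrt{2/3}<0.9$, induction gives $\sqrt{u_t}\le10\gamma M$. ∎

**Proof of Lemma A.3.** The first two claims follow from the binomial theorem and the identity

$$\binom mj\frac1{(j+1)\cdots(j+r)}=\binom{m+r}{j+r}\frac1{(m+1)\cdots(m+r)}.$$

For $x\ge1$ we have $\frac1{x^2}\le\frac1{x(x+1)}+\frac3{x(x+1)(x+2)}$. Therefore

$$\mathbb E\Big(\frac\mu{K+1}-1\Big)^2\le1+\frac3\mu-2(1-e^{-\mu})+1=\frac3\mu+2e^{-\mu}\le\frac4\mu.\qquad∎$$

**Proof of Lemma A.4.** Since $\mathbb E\chi=0$, we have $\mathbb E\sum_{i,j}W_{ij}\chi_j=\mathbb E\langle\mathbf c-\mathbf 1,\chi\rangle$. Apply Cauchy–Schwarz. ∎

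**Proof of Lemma A.5.** Put $\xi_{ej}=\mathbf 1[j\in C_e]-\Pr(j\in C_e\mid\mathcal G)$ and $\chi_j=\sum_e\xi_{ej}$. Conditional independence gives $\mathbb E\chi_j=0$ and $\mathbb E\chi_j^2\le\sum_e\pi_e$.

By condition 2, $\mathbb E\big[W_{ij}\mathbf 1[e\notin Q_i]\,\xi_{ej}\big]=0$. Using condition 1 and the fact that row $i$ is a probability vector, we get

$$\mathbb E\sum_jW_{ij}\chi_j=\mathbb E\sum_jW_{ij}\sum_{e\in Q_i}\xi_{ej}\ge\mathbb E\Big[1-W_{ii}-\sum_{e\in Q_i}\pi_e\Big].$$

The sum over $i$ is at least $n(s-\rho)$. Lemma A.4 gives the result. ∎
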